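# Federated Reinforcement Learning with Environment Heterogeneity in Almost-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n$ agents in $n$ different environments must upload to learn the optimal Q function of their averaged environment, the limit of heterogeneous federated Q-learning. With $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, existing Q-learning methods upload a number of Q tables that is polynomial in $H$. We prove that $SA\cdot(nSAH)^{o(1)}$ bits per agent suffice, however different the environments are, with polylogarithmic dependence on the accuracy. Since $\Omega(SA)$ bits are necessary, this is optimal up to the subpolynomial factor. The bound is compatible with minimax sample complexity and linear speedup. In our protocol, Bayesian agents report disagreements about sparse linear functions of the solution, and a regularity property of Markov chains shows that agreement forces accuracy. The result is information-theoretic: the protocol takes many rounds and is not computationally efficient.

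## 1 Introduction

In Federated Reinforcement Learning (FedRL), several agents learn a common policy while their data stay local. Jin et al. (2022) studied agents that share states, actions and rewards but have different state transitions. They showed that their algorithm `QAvg` converges to the optimal Q function of an *imaginary environment*, whose transition is the average of the local ones. No agent has access to this environment, so its solution must be assembled by communication.

It is natural to ask how much communication this takes. Averaging after every Bellman update costs each agent $\tilde O(SAH)$ bits. Additional local updates slow convergence under heterogeneity (Wang et al., 2025). Even in identical environments, Q-learning with intermittent averaging needs $\tilde\Omega(SAH)$ bits to benefit from collaboration (Salgia and Chi, 2024). These results suggest that a long horizon forces many Q tables to be exchanged. Heterogeneity supports this suspicion, since each step of a trajectory may depend on a transition known to a different agent.

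We show that no polynomial dependence on the horizon is necessary. Our contributions are as follows.

- We give a protocol, `QAgree`, that solves the imaginary environment with $SA\cdot(nSAH)^{o(1)}$ bits per agent under arbitrary heterogeneity. This is almost optimal (Theorem 2).
- We obtain the same bound when each agent has only $\tilde O(1+H^3/(n\varepsilon^2))$ samples per state-action pair (Theorem 3).
- We prove two general tools. A posterior on $\mathbb R^d$ can change noticeably along a linear function only about $d$ times (Lemma 1). For a vector-valued function on a Markov chain, the successors of each state lie near a subspace of logarithmic dimension, with total error controlled by total drift (Lemma 3).

## 2 Related Work

**Federated Q-learning.** Khodadadian et al. (2022) and Woo et al. (2023) proved linear speedup in identical environments. In that setting, Salgia and Chi (2024) reached the minimax sample complexity with $\tilde O(SAH)$ bits per agent. Their matching lower bound concerns a class of Q-learning algorithms that does not contain ours. Wang et al. (2025) analyzed sampled `QAvg` in heterogeneous environments, with the same target as here.

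**Distributed planning and optimization.** For $1/H\le\alpha<1$, Y. Jin et al. (2025) solve a Markov decision process (MDP) with $\tilde O(\alpha H)$ transition matrix-vector products and $\tilde O(SA/\alpha^2)$ samples. Run at a server, this costs each agent $\tilde O(SAH^{2/3})$ numbers. General protocols for linear programming have costs at least quadratic in the dimension (Vempala et al., 2020; Ghadiri et al., 2024). Nearly linear communication is known for bipartite matching (Blikstad et al., 2022), whose constraints are sparse. A Bellman constraint can involve every state. Directed sparsifiers (Cohen et al., 2017) compress one Markov chain, whereas here the relevant chain depends on the unknown optimal policy.

**Bayesian agreement.** Our protocol follows the idea of Aumann (1976) and Aaronson (2005): agents announce disagreements, and a potential bounds the number of announcements. Agreement need not imply accuracy (Bedaywi et al., 2026). Known positive results assume that the agents' signals are substitutes or satisfy a weak learning condition (Frongillo et al., 2023; Collina et al., 2025). We derive accuracy from the Bellman equation, for every prior.

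**Techniques.** Lemma 2 adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate, using the equal-mass cells of Aurenhammer et al. (1998). We also use the elliptical potential argument (Abbasi-Yadkori et al., 2011), exponential rescaling (Woodruff and Zhang, 2013), maximal-volume bases (Goreinov and Tyrtyshnikov, 2001), and Maurey's sampling argument (Pisier, 1981).

## 3 Federated Reinforcement Learning

Agent $i$ has the environment $\mathcal M_i=\langle\mathcal S,\mathcal A,R,P_i,\gamma\rangle$. The reward $R\in[0,1]^{\mathcal S\times\mathcal A}$ and the discount $\gamma$ are public. The transitions $P_1,\dots,P_n$ are arbitrary, and $P_i$ is known only to agent $i$. Theorem 3 replaces this knowledge by samples.

The imaginary environment has transition $\bar P=\frac1n\sum_iP_i$. Our target is its optimal Q function:
$$Q^*=R+\gamma\bar PV^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
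This is the limit of `QAvg`. Maximizing the average of the $n$ local returns is a different problem, which this target approximates when the environments are close (Jin et al., 2022, Lemma 2).

In each round, every agent either uploads a message or stays silent, and the server relays the messages to all agents. The server may also announce random choices. The cost of a protocol is the largest total number of bits uploaded by one agent. Local computation is free. Remark 2 accounts for downloads and silence.

## 4 Algorithm: `QAgree`

**Parameters.** Let $M=\lceil(2nSAH)^{c_0}\rceil$ for a sufficiently large absolute constant $c_0$, and let $L=\log M$. Set
$$m=\lceil5L\rceil,\quad J=\big\lceil\sqrt{L/\log L}\,\big\rceil,\quad k=\lceil M^{2/J}\rceil,\quad K=L^5,\quad\theta=K^{-J-2}.$$
Then $M^2\le k^J\le M^3$. Both $k$ and $1/\theta$ are $\exp(O(\sqrt{L\log L}))$, hence at most $M^{1/10}$. The letter $C$ denotes absolute constants independent of $c_0$.

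**The unit task.** We repeatedly halve the error by solving the following task. A public reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ is given. An *instance* is a tuple of $n$ transitions with entries in $M^{-2}\mathbb Z$ whose average has optimal value $V\in[0,1]^{\mathcal S}$ for the reward $r$. The goal is to estimate $V$ within $1/16$ in the sup norm.

For each instance, put $X_i=P_iV$ and $z_i=(1,V,X_i)\in[0,1]^d$, where $d=1+S+SA$. Every instance satisfies
$$V(s)=\max_a\Big\{r(s,a)+\frac\gamma n\sum_iX_i(s,a)\Big\}.\tag{1}$$

**Tests.** Let $\phi(u)=\min(u^2,|u|)$ and $\phi_+(u)=\phi(u)\mathbf 1\{u>0\}$. Write $\nu f$ for the expectation of $f$ under $\nu$. For two laws of a vector $z$, we say that $\nu'$ *deviates from $\nu$ along $w$* if
$$|\nu'\phi_+(w\cdot z)-\nu\phi_+(w\cdot z)|\ \ge\ \theta\big(\nu\phi(w\cdot z)+M^{-3}\big).\tag{2}$$
A *test* is a vector $w\in(M^{-5}\mathbb Z)^d$ with $\|w\|_1\le M^{10}$ and at most $m+k+2$ nonzero entries. It can be written in $O((m+k)L)$ bits.

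**The protocol.** Fix a public prior on instances. Each round of `QAgree` has two steps.

1. Everyone computes the *public posterior* $\nu$, the prior conditioned on the transcript. If $\nu|V(s)-\nu V(s)|\le M^{-1/2}$ for all $s$, the protocol outputs $\nu V$.
2. Otherwise agent $i$ computes its *private posterior* $\nu^i$ by conditioning $\nu$ on its own transition. If the law of $z_i$ under $\nu^i$ deviates from its law under $\nu$ along some test, the agent uploads the first such test and the sign of the difference in (2). If there is no such test, it stays silent.

The final protocol assumes no prior. We remove it by the minimax theorem.

## 5 Theoretical Analyses

We first show that reports are rare, and then that silence is informative. All proofs are in the Supplementary Materials.

### 5.1 Notation

We write $|\cdot|$ for a Euclidean norm. For a stochastic matrix $P$ on $\mathcal S$ and a state $s_0$, the discounted occupancy is $\mu(s)=\sum_{t\ge0}\gamma^tP^t(s_0,s)$. It has total mass $H$, and every scalar or vector function $f$ satisfies
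$$\sum_s\mu(s)\big(f(s)-\gamma Pf(s)\big)=f(s_0).\tag{3}$$

For a real function $y$ of the instance and an integer $N\ge1$, define
$$\|y\|_N=\frac1N\,\mathbb E\Big(\sum_{t=1}^Ny(\omega_t)^2\Big)^{1/2},$$
where $\omega_1,\dots,\omega_N$ are independent draws from the public posterior $\nu$. The triangle and Jensen inequalities give
$$\|y\|_N\le\|y\|_1=\nu|y|,\qquad\|y\|_N\le\frac{\sup|y|}{\sqrt N},\qquad\|y-\nu y\|_N\le2\|y\|_N.\tag{4}$$

Given vectors $(x_j)_{j\in\mathcal S}$, a *remainder family* has the form
$$v_j=x_j-\sum_{l\in\mathcal J}c_{jl}x_l,\qquad|\mathcal J|\le m,\quad|c_{jl}|\le M^2,$$
with the same set $\mathcal J\subseteq\mathcal S$ for every $j$.

### 5.2 Analysis of the Number of Reports

**Lemma 1.** *Let $z\in[0,1]^d$ be a random vector on a finite probability space, and let $\nu_t$ be its conditional laws along a filtration. Call step $t$ surprising if $\nu_{t+1}$ deviates from $\nu_t$ along some $w$ with $\|w\|_1\le M^{10}$. With probability at least $1-1/M$, at most $B=CdL^9\theta^{-4}$ steps are surprising.*

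The entropy of $z$ does not give this bound, because a surprising step may only change the probability of a very rare event.

### 5.3 Analysis of a Silent Round

**Lemma 2.** *For any family of at most $S+1$ points $x_s$ in a Euclidean space, there are numbers $\psi_s$, vectors $g_s$ with $|g_s|\le\sqrt{2L}$, and linear subspaces $F_s$ of dimension at most $m$ such that*
$$\operatorname{dist}(x_j,F_s)\le2\big(\psi_j-\psi_s-\langle g_s,x_j-x_s\rangle\big)\qquad\text{for all }s,j.$$

The terms $\psi_j-\psi_s$ telescope along a Markov chain. This is how the horizon disappears.

**Lemma 3 (Regularity).** *Let $\|x\|=\sum_\alpha|B_\alpha x|$ for finitely many linear maps $B_\alpha$. Let $(x_s)_{s\in\mathcal S}$ satisfy $\|x_s\|\le1$, let $P$ and $\mu$ be as in Section 5.1, and put $q_s=x_s-\gamma\sum_jP(s,j)x_j$. Each state $s$ can be given a remainder family $(v_{sj})_j$ so that*
$$\gamma\sum_s\mu(s)\sum_jP(s,j)\|v_{sj}\|\le CL^{9/2}\Big(\sum_s\mu(s)\|q_s\|+\frac HM\Big).$$

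A row of $P_i$ is too long to be a test. The next lemma shows that the public posterior nevertheless almost respects the rows of a silent agent.

**Lemma 4.** *Suppose agent $i$ is silent. Fix $(s,a)$, and let $p$ be the agent's actual transition distribution there. Consider the following functions of the instance, with $p$ held fixed:*
$$e=X_i(s,a)-\sum_jp(j)V(j),\qquad x_j=V(j)-\nu V(j).$$
*For any remainder family $(v_j)$ of $(x_j)$, put $W_N=1/M+\sum_jp(j)\|v_j\|_N$. Then*

*(a) $|\nu e|\le4\theta(\|e\|_1+2W_1)+2/M$;*

*(b) $\|e\|_N\le CW_{kN}$ whenever $kN\le M^3$.*

Lemma 3 bounds remainders by drifts, and Lemma 4 bounds the unknown part of the drift by remainders in a weaker norm. Alternating them $J$ times gives the following.

**Theorem 1 (Silence certifies an upper bound).** *If every agent is silent in a round with public posterior $\nu$, then the optimal value $V^\circ$ of the actual instance satisfies $V^\circ(s)\le\nu V(s)+3H/M$ for all $s$.*

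After a silent round, $V$ is therefore known to lie essentially below its previous mean. Unless the posterior was already concentrated, that round is itself surprising.

### 5.4 Communication and Sample Complexity

**Theorem 2 (Main result).** *For all $\varepsilon,\delta\in(0,1)$ there is a randomized protocol with the following guarantee for all transitions $P_1,\dots,P_n$. With probability at least $1-\delta$, it outputs $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\varepsilon$, whose greedy policy is $\varepsilon$-optimal at every state of the imaginary environment. Each agent uploads at most*
$$SA\cdot\exp\big(C\sqrt{L\log L}\big)\cdot\log^2\frac2{\varepsilon\delta}$$
*bits, where $L=\Theta(\log(2nSAH))$.*

**Remark 1 (Optimality).** Take two absorbing states with rewards $1$ and $0$, and let all other rewards be $0$. Agent 1 sends each remaining state-action pair to either absorbing state, and all other agents send it to the second. If $\varepsilon<\gamma H/(2n)$, a correct output determines $(S-2)A$ arbitrary bits held by agent 1. By Fano's inequality, that agent must upload $\Omega(SA)$ bits when $S\ge3$ and $\delta\le1/3$.

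**Remark 2 (Other costs).** The number of rounds and the number of bits downloaded by an agent are at most $O(n)$ times the bound of Theorem 2. The same is true of the upload if each silence is charged one bit. In particular, the theorem holds as stated in the standard two-party model.

**Theorem 3 (Linear speedup).** *Suppose agent $i$ can only sample from $P_i(\cdot|s,a)$. With $\big\lceil CH^3\log(2SA/\delta)/(n\varepsilon^2)\big\rceil$ samples per agent and state-action pair, the agents can achieve $\|\hat Q-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$, within the communication bound of Theorem 2.*

Apart from rounding, the total number of samples matches the minimax bound for one centralized learner (Azar et al., 2013).

## 6 Conclusion

We have determined the bit complexity of solving the imaginary environment up to a subpolynomial factor. It is almost the size of one Q table, for arbitrary heterogeneity and with optimal sample complexity. Our protocol uses many rounds and exact posteriors over exponentially many instances, and it offers no formal privacy guarantee. It remains open whether the overhead can be made polylogarithmic, and whether polynomial-time agents can attain the bound.

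# Supplementary Materials

## A Proof of Lemma 1

**Reduction to one scale.** Consider a surprising step with direction $w$, and put
$$\Phi=M^{-3}+\max\{\nu_t\phi(w\cdot z),\ \nu_{t+1}\phi(w\cdot z)\}.$$
After possibly replacing $w$ by $-w$, we have $|(\nu_{t+1}-\nu_t)\phi_+(w\cdot z)|\ge\theta\Phi/2$. This follows from (2) if $\Phi\le2(\nu_t\phi(w\cdot z)+M^{-3})$. Otherwise the mean of $\phi(w\cdot z)$ grows by at least $\Phi/2$, and one of the two signs accounts for half of the growth.

Let $\chi$ be the piecewise linear tent supported on $[1/2,2]$ with $\chi(1)=1$. Then
$$\phi_+(x)=\sum_{\lambda\in2^{\mathbb Z}}\phi(x)\chi(x/\lambda).$$
At $x=w\cdot z$, the terms with $\lambda>2M^{10}$ vanish. Those with $\lambda<M^{-2}$ sum to at most $4M^{-4}\le\theta\Phi/4$. So the mean of one of the remaining $O(L)$ terms changes by at least $\theta\Phi/(CL)$.

For that $\lambda$, let $u=w/\lambda$ and $f(x)=\phi(\lambda x)\chi(x)/\phi(\lambda)$. Then $\|u\|_1\le M^{12}$, and $f$ is $C$-Lipschitz, takes values in $[0,4]$, and is supported on $[1/2,2]$. Let $p$ be $\Phi/\phi(\lambda)$ rounded up to a power of two. Since $\phi(\lambda x)\ge\phi(\lambda)\min(x^2,1)$, we obtain, with $\alpha=\theta/(CL)$,
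$$|(\nu_{t+1}-\nu_t)f(u\cdot z)|\ge\alpha p,\qquad\nu\min\{(u\cdot z)^2,1\}\le p\ \text{ for }\nu\in\{\nu_t,\nu_{t+1}\}.\tag{5}$$
As $M^{-14}\le p\le4/\alpha$, there are $O(L)$ possible values of $p$. We fix one and count the steps assigned to it.

**New and old steps.** Let $\beta=\alpha^2/(C_1L)$ for a large absolute constant $C_1$, and let $\Lambda_0=(p/d)\,\mathrm{Id}$. An assigned step is *new* if $u^\top\Lambda_t^{-1}u>\beta$, and *old* otherwise. Set $\Lambda_{t+1}=\Lambda_t+uu^\top$ at new steps, and $\Lambda_{t+1}=\Lambda_t$ at all other steps.

Each new step multiplies the determinant by more than $1+\beta$. Comparing determinant and trace after $T$ new steps gives $(1+\beta)^T\le(1+TM^{38})^d$. Hence there are at most $T_0=CdL/\beta$ new steps.

**The potential.** Let $O_t$ be $z$ plus independent Gaussian noise of covariance $\Lambda_t^{-1}$. Let $I_t$ and $I_t'$ be the mutual information between $z$ and $O_t$ when $z\sim\nu_t$ and $z\sim\nu_{t+1}$, respectively. Let $D_t$ be the KL divergence of the law of $O_t$ under $\nu_{t+1}$ from its law under $\nu_t$. We have $I_0\le\frac12\nu_0(z^\top\Lambda_0z)\le p/2$, and the chain rule gives
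$$I_t=\mathbb E[I_t'+D_t\mid\mathcal F_t].\tag{6}$$
Unless the step is new, $I_{t+1}=I_t'$.

At a new step, write $x=u\cdot z$ and let $G$ be an independent standard Gaussian. We can generate $O_{t+1}$ as $\Lambda_{t+1}^{-1}(\Lambda_tO_t+(x+G)u)$. The two observations are independent given $z$, so $I_{t+1}\le I_t'+I(x;x+G)$, with $z\sim\nu_{t+1}$.

We claim that $I(x;x+G)\le CLp$. For $p>1/2$, this follows from $|x|\le M^{12}$ and the Gaussian capacity bound. For $p\le1/2$, condition on whether $|x|>1$, an event of probability at most $p$ by (5). Its indicator has entropy at most $CLp$. The case $|x|\le1$ contributes at most $p/2$, and the case $|x|>1$ at most $CLp$. This proves the claim. Summing (6) now yields
$$\mathbb E\sum_tD_t\le CLpT_0.\tag{7}$$

At an old step, $u\cdot O_t-u\cdot z$ is Gaussian with variance at most $\beta$. Its absolute value is at most $6\sqrt{\beta L}\le1/4$, except with probability $2M^{-18}$. Outside this exception, $f(u\cdot O_t)$ and $f(u\cdot z)$ both vanish unless $u\cdot z\ge1/4$, which has probability at most $16p$. So under either law,
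$$\mathbb E|f(u\cdot O_t)-f(u\cdot z)|\le Cp\sqrt{\beta L}+CM^{-18}\le\frac{\alpha p}4,\qquad\mathbb Ef(u\cdot O_t)^2\le Cp.$$
By (5), the two means of $f(u\cdot O_t)$ differ by at least $\alpha p/2$.

For any two laws, Cauchy–Schwarz and the bound of squared Hellinger distance by KL divergence give
$$(\mathbb E_1h-\mathbb E_2h)^2\le2(\mathbb E_1h^2+\mathbb E_2h^2)\,\mathrm{KL}.$$
Hence $D_t\ge\alpha^2p/C$ at every old step. By (7), the expected number of old steps is at most $CLT_0/\alpha^2$.

**Conclusion.** Summing over $p$, the expected number of surprising steps is at most $B_0=CdL^8\theta^{-4}$. The same bound holds after conditioning on any history. By Markov's inequality, each further block of $\lceil2B_0\rceil$ surprising steps occurs with conditional probability at most $1/2$. Taking $\lceil2L\rceil$ blocks proves the lemma. ∎

## B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Equal points receive the same data, so assume that the points are distinct. Let $g$ be a standard Gaussian vector. The convex function
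$$\psi\mapsto\mathbb E\max_j\big(\langle g,x_j\rangle-\psi_j\big)+\operatorname{avg}_j\psi_j$$
is invariant under adding constants and is at least $\operatorname{avg}_j\psi_j-\min_j\psi_j$. It therefore has a minimizer $\psi$. Ties have probability zero, so stationarity says that the convex cells
$$\mathcal C_s=\{g:\ \psi_j-\psi_s-\langle g,x_j-x_s\rangle\ge0\text{ for all }j\}$$
have equal Gaussian measure. That measure is at least $1/(S+1)\ge e^{-L}$.

Let $g_s$ and $\Sigma_s$ be the mean and covariance of $g$ conditioned on $\mathcal C_s$. The conditioned law has KL divergence at most $L$ from the standard Gaussian. Gaussians maximize entropy for given covariance, so
$$\tfrac12|g_s|^2+\tfrac12\sum_\lambda(\lambda-1-\log\lambda)\le L,$$
where $\lambda$ runs over the eigenvalues of $\Sigma_s$. Thus $|g_s|\le\sqrt{2L}$, and at most $4L$ eigenvalues are below $1/4$. Let $F_s$ be spanned by their eigenvectors and $x_s$.

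Conditioned on $\mathcal C_s$, the variable $Y=\psi_j-\psi_s-\langle g,x_j-x_s\rangle$ is nonnegative. It is log-concave, being an affine image of a log-concave vector. Such a variable satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ (Karlin et al., 1961), so its standard deviation is at most its mean. Its standard deviation is at least $\frac12\operatorname{dist}(x_j,F_s)$, which gives the claim. ∎

**Proof of Lemma 3.** *Passing to a Euclidean norm.* Take independent standard exponentials $\xi_\alpha$ and define $|x|_*^2=\sum_\alpha|B_\alpha x|^2/\xi_\alpha^2$. If $\|x\|=1$, then for $\lambda>0$,
$$\Pr(|x|_*\le1/\lambda)\le e^{-\lambda},\qquad\Pr(|x|_*>\lambda)\le2/\lambda.\tag{8}$$
To see this, write $a_\alpha=|B_\alpha x|$. The first event requires $\xi_\alpha\ge\lambda a_\alpha$ for all $\alpha$. For the second, some $a_\alpha/\xi_\alpha$ exceeds $\lambda$ with probability at most $1/\lambda$. The squares of the terms not exceeding $\lambda$ have expected sum at most $\lambda$, and Markov's inequality applies.

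By (8), we can fix the $\xi_\alpha$ so that all three of the following hold.

- We have $|x|_*\le20S\|x\|$ for the $2S$ vectors $x_s$ and $q_s$. This fails with probability at most $1/5$.
- We have $\sum_s\mu(s)\min\{|q_s|_*,20S\|q_s\|\}\le CL\sum_s\mu(s)\|q_s\|$. Each minimum has mean at most $(1+2\log(20S))\|q_s\|$, so this fails with probability at most $1/5$.
- We have $\|v\|\le CL^2|v|_*$ for every member $v$ of every remainder family with coefficients in $M^{-3}\mathbb Z$. There are $\exp(O(L^2))$ such vectors, so this fails with probability at most $1/5$.

*Telescoping.* Apply Lemma 2, in the Euclidean space defined by $|\cdot|_*$, to the points $x_s$ and an extra point $x_\dagger=0$. Normalize $\psi_\dagger=0$. Average its inequality over $j$, giving weight $\gamma P(s,j)$ to $j\in\mathcal S$ and weight $1-\gamma$ to $\dagger$:
$$\gamma\sum_jP(s,j)\operatorname{dist}(x_j,F_s)\le2\big(\gamma P\psi(s)-\psi_s+\sqrt{2L}\,|q_s|_*\big).$$
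Lemma 2 with $s=\dagger$ and $j=s_0$ gives $-\psi_{s_0}\le\sqrt{2L}\,|x_{s_0}|_*$. By (3), $x_{s_0}=\sum_s\mu(s)q_s$. Summing against $\mu$ and applying (3) to $\psi$, we obtain
$$\gamma\sum_{s,j}\mu(s)P(s,j)\operatorname{dist}(x_j,F_s)\le4\sqrt{2L}\sum_s\mu(s)|q_s|_*\le CL^{3/2}\sum_s\mu(s)\|q_s\|.\tag{9}$$

*Choosing the remainder families.* Fix $s$. Let $y_j$ be the projection of $x_j$ on $F_s$, and let $\epsilon_j=\operatorname{dist}(x_j,F_s)+1/M\in[1/M,M]$. Among the vectors $y_j/\epsilon_j$, choose a basis of their span with maximal volume, indexed by $\mathcal J$. By Cramer's rule,
$$y_j=\sum_{l\in\mathcal J}c_{jl}y_l,\qquad|c_{jl}|\le\epsilon_j/\epsilon_l\le M^2.$$
Hence $|x_j-\sum_lc_{jl}x_l|_*\le(m+1)\epsilon_j$. Rounding the coefficients toward zero into $M^{-3}\mathbb Z$ adds at most $20SmM^{-3}\le\epsilon_j$. The resulting remainder satisfies $\|v_{sj}\|\le CL^3\epsilon_j$. Combining this with (9) proves the lemma. ∎

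## C Proof of Lemma 4

**Two facts about the norms.** Separating the coordinates of $u\in\mathbb R^N$ according to whether $|u_t|>1$ gives $|u|\le1+\sum_t\phi(u_t)$. Consequently, for $\lambda>0$,
$$\|y\|_N\le\frac\lambda N\big(1+N\nu\phi(y/\lambda)\big).\tag{10}$$
Conversely,
$$\lambda\ge4N\|y\|_N\quad\Longrightarrow\quad\nu\phi(y/\lambda)\le1/N.\tag{11}$$

To prove (11), let $u_t=y(\omega_t)/\lambda$, so that $\mathbb E|u|\le1/4$. We have $1-\exp(-\sum_t\min(u_t^2,1))\le|u|$, and $e^{-x}\le1-x/2$ on $[0,1]$. Independence therefore gives $N\,\mathbb E\min(u_1^2,1)\le2\log(4/3)$.

Next, all coordinates are at most $1$ in absolute value with probability at least $3/4$. Considering the events that exactly one exceeds $1$ gives $\frac34N\,\mathbb E[|u_1|;|u_1|>1]\le\frac14$. Since $2\log(4/3)+1/3<1$, (11) follows.

Both facts also hold for the private posterior $\nu'=\nu^i$ and its norms $\|\cdot\|_N'$.

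**Consequences of silence.** Call $y=w\cdot z_i$ *short* if $w$ has at most $m+k+2$ nonzero entries and $\|w\|_1\le M^{10}$. Rounding $w$ toward zero gives a test and changes $y$ by at most $M^{-4}$. As $\phi$ and $\phi_+$ are 2-Lipschitz, silence implies
$$|(\nu'-\nu)\phi_+(\pm y)|\le2\theta\big(\nu\phi(y)+M^{-3}\big).$$
Thus every short $y$ satisfies
$$\nu'\phi(y)\le2\nu\phi(y)+M^{-3},\qquad\nu\phi(y)\le2\nu'\phi(y)+M^{-3}.\tag{12}$$
Moreover, $\phi_+(u)-\phi_+(-u)$ is within $1/4$ of $u$. So if $My$ is short,
$$|\nu'y-\nu y|\le4\theta\|y\|_1+1/M.\tag{13}$$

**Part (a).** Put $v=\sum_jp(j)v_j$ and $b=e+v$. The terms $p(j)V(j)$ cancel in $b$, so $b$ involves only the constant coordinate, $X_i(s,a)$, and $V(l)$ for $l\in\mathcal J$. The coefficient vectors of $b$ and of each $v_j$ have $\ell_1$ norm at most $M^3$.

Under $\nu'$, the agent's row equals $p$, so $e=0$ almost surely. Therefore
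$$\nu e=(\nu-\nu')b-\sum_jp(j)(\nu-\nu')v_j.$$
Apply (13) to $b$ and to each $v_j$, and use $\|b\|_1\le\|e\|_1+W_1$.

**Part (b).** Put $h_j=\|v_j\|_{kN}+1/M$ and $W=\sum_jp(j)h_j=W_{kN}$. By (11), (12) and $kN\le M^3$, the mean of $\phi(v_j/(4kNh_j))$ is at most $3/(kN)$ under both $\nu$ and $\nu'$.

Draw $j_1,\dots,j_k$ independently with probabilities $p(j)h_j/W$, and let
$$\hat v=\frac Wk\sum_{l=1}^k\frac{v_{j_l}}{h_{j_l}}.$$
Its mean over the draws is $v$. Symmetrization, Jensen's inequality over the random signs, and $|u|\le1+\sum\phi(u_t)$ in $\mathbb R^{kN}$ give
$$\mathbb E\|\hat v-v\|_N\le\frac{2W}{kN}\,\mathbb E\Big(\sum_{l\le k}\sum_{t\le N}\frac{v_{j_l}(\omega_t)^2}{h_{j_l}^2}\Big)^{1/2}\le\frac{2W}{kN}\cdot4kN\cdot(1+3)=32W.$$
The same bound holds for $\|\cdot\|_N'$. Fix draws for which both norms of $\hat v-v$ are at most $64W$.

Let $y=b-\hat v=e+(v-\hat v)$. It involves at most $m+k+2$ coordinates. Since $h_j\ge1/M$ and $1/M\le W\le2M^3$, the function $y/(256NW)$ is short.

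Because $e=0$ under $\nu'$, we have $\|y\|_N'\le64W$. By (11) and (12), $\nu\phi(y/(256NW))\le3/N$. Then (10) gives $\|y\|_N\le1024W$, and so $\|e\|_N\le1088W$. ∎

## D Proof of Theorem 1

Let $P_i^\circ$ be the actual transitions, and let $\pi$ be an optimal deterministic policy for their average. Put $P(s,j)=\frac1n\sum_iP_i^\circ(j|s,\pi(s))$. Fix $s_0$, and let $\mu$ be the occupancy of $P$ from $s_0$. These objects stay fixed, while $V$ and $X_i$ are random with law $\nu$.

Define
$$\sigma_s=V(s)-r(s,\pi(s))-\frac\gamma n\sum_iX_i(s,\pi(s)),$$
$$e_{is}=X_i(s,\pi(s))-\sum_jP_i^\circ(j|s,\pi(s))V(j),\qquad e_s=\frac1n\sum_ie_{is}.$$
By (1), $\sigma_s\ge0$. Moreover,
$$V(s)-r(s,\pi(s))-\gamma PV(s)=\sigma_s+\gamma e_s.\tag{14}$$
Let $\Gamma=\sum_s\mu(s)\,\nu\sigma_s$. Taking means in (14) and using (3),
$$\nu V(s_0)-V^\circ(s_0)=\Gamma+\gamma\sum_s\mu(s)\,\nu e_s.\tag{15}$$
We show that the last sum cannot outweigh $\Gamma$ by more than $3H/M$.

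Put $G=\Gamma+H/M$ and $\rho_N=\frac\gamma n\sum_{s,i}\mu(s)\|e_{is}\|_N$. For $x_s=V(s)-\nu V(s)$, the drift $q_s$ of Lemma 3 is the centered right side of (14). By (4) and $\sigma_s\ge0$,
$$\sum_s\mu(s)\|q_s\|_N\le2\Gamma+2\rho_N.$$

The norm $\|\cdot\|_N$ has the form required in Lemma 3, with $\alpha$ ranging over $N$-tuples of instances, and $\|x_s\|_N\le1$. Take the remainder families given by that lemma. Let $W_{N,i,s}$ be the corresponding quantity of Lemma 4 for agent $i$ at $(s,\pi(s))$. Since $P$ is the average of the agents' rows,
$$T_N:=\frac\gamma n\sum_{s,i}\mu(s)W_{N,i,s}\le CL^{9/2}(G+\rho_N).$$

Lemma 4(b) gives $\rho_N\le CT_{kN}$. As $K=L^5$ and $L$ is large,
$$G+\rho_N\le K(G+\rho_{kN})\qquad\text{for }N=1,k,\dots,k^{J-1}.$$
Since $|e_{is}|\le1$ and $k^J\ge M^2$, (4) gives $\rho_{k^J}\le H/M\le G$. Hence $G+\rho_1\le2K^JG$ and $T_1\le2K^{J+1}G$.

By Lemma 4(a) and $\theta=K^{-J-2}$,
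$$\gamma\sum_s\mu(s)|\nu e_s|\le4\theta(\rho_1+2T_1)+\frac{2H}M\le\frac{24}KG+\frac{2H}M\le\Gamma+\frac{3H}M.$$
Substituting into (15) proves the theorem. ∎

## E Proof of Theorem 2

**Counting reports.** Fix a prior for the unit task and an agent $i$. Refine the transcript filtration so that, in each round, agent $i$'s message is revealed before the others.

Suppose that message is a test and a sign. The posterior given the message is a mixture of private posteriors, each of which satisfies (2) with this test and this sign. The mixture then satisfies (2) as well, so the step is surprising for $z_i$. By Lemma 1, agent $i$ reports at most $B$ times, except with probability $1/M$.

**Counting silent rounds.** Suppose the protocol has not stopped and every agent is silent. Choose $s$ with $\tau=\nu|V(s)-\nu V(s)|>M^{-1/2}$, and let
$$y=M\big(V(s)-\nu V(s)\big)-3H.$$
Theorem 1 applies to every instance consistent with this silence. Hence $\phi_+(y)=0$ under the next public posterior. On the other hand,
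$$\nu\phi_+(y)\ge\frac{M\tau}2-3H-\frac14\ge\frac{M\tau}4,\qquad\nu\phi(y)+M^{-3}\le2M\tau.$$
The round is therefore surprising for $z_1$. By Lemma 1, there are at most $B$ such rounds, except with probability $1/M$.

**Accuracy.** At stopping, Markov's inequality gives $\|V-\nu V\|_\infty\le1/32$, except with probability $32SM^{-1/2}$. Round the output to multiples of $1/32$ in $[0,1]$, and abort if any of the counts above exceeds $B$.

We obtain a deterministic protocol that solves the unit task with failure probability at most $1/10$ under the prior. It takes $O(nB)$ rounds, and each agent uploads
$$O\big(B(m+k)L\big)=SA\exp\big(O(\sqrt{L\log L})\big)$$
bits. An agent whose input has posterior probability zero stays silent, and an impossible transcript causes an abort. The budgets therefore hold on all inputs.

**Removing the prior.** There are finitely many instances and finitely many deterministic protocols with these budgets and outputs. By the minimax theorem, some distribution over these protocols fails with probability at most $1/10$ on every instance.

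There are at most $\exp(M)$ instances. By Hoeffding's inequality and a union bound, as in Newman (1991), a uniform choice from some list of $O(M)$ protocols fails with probability at most $1/5$ on every instance. The server announces its choice in $O(L)$ bits. The coordinatewise median of $O(\log(2/\delta'))$ independent runs fails with probability at most $\delta'$.

**Halving the error.** We maintain a public $U$ with $\|V^*-U\|_\infty\le\Delta$, starting from $U=0$ and $\Delta=H$. The vector
$$u=\frac12+\frac{V^*-U}{4\Delta}\in\Big[\frac14,\frac34\Big]^{\mathcal S}$$
is the optimal value for the transition $\bar P$ and the reward
$$\frac{1-\gamma}2+\frac{R(s,a)+\gamma\bar PU(s,a)-U(s)}{4\Delta}.$$

Each agent uploads $P_iU$ to accuracy $\Delta/M$. This determines a public $r$ within $1/M$ of the reward above. Each agent also rounds its rows to probability vectors with entries in $M^{-2}\mathbb Z$, with $\ell_1$ error at most $1/M$. By contraction, these changes move the optimal value by at most $2H/M\le1/32$, so they yield an instance of the unit task.

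A solution $\hat u\in[0,1]^{\mathcal S}$ of that task is within $1/8$ of $u$. Thus $U'=U+4\Delta(\hat u-\frac12)$ is within $\Delta/2$ of $V^*$. Since $\|U'-U\|_\infty\le2\Delta$, updating the uploaded table from $P_iU$ to $P_iU'$ takes $O(L)$ bits per entry.

After $T=O(\log(2H/\varepsilon))$ phases we have $\Delta\le\varepsilon/(4H)$. Let $\hat Q$ be $R$ plus $\gamma$ times the average of the final uploaded tables. Then $\|\hat Q-Q^*\|_\infty\le2\Delta\le\varepsilon/(2H)$, and its greedy policy loses at most $2H\|\hat Q-Q^*\|_\infty\le\varepsilon$. Taking $\delta'=\delta/T$ gives the stated failure probability and cost. ∎

## F Proof of Theorem 3

Each agent forms its empirical transition, and the agents run Theorem 2 on these transitions with parameters $\varepsilon/2$ and $\delta/2$. Let $\hat P$ be their average, based on $N$ samples per pair in total. It remains to compare the optimal Q functions of $\hat P$ and $\bar P$. The samples are not identically distributed, so we give a direct argument.

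Normalize $V=V^*/H$ and $r=R/H$. Put $\iota=\log(12SA/\delta)$ and $\lambda=\sqrt{H\iota/N}\le1/2$, and define
$$g_\pm(x)=x\pm\lambda(2x-x^2)\qquad\text{on }[0,1].$$
At each pair, $\bar Pg_\pm(V)=g_\pm(\bar PV)\mp\lambda\operatorname{Var}_{\bar P}(V)$. The average of the agents' variances of $g_\pm(V)$ is at most its variance under $\bar P$, which is at most $4\operatorname{Var}_{\bar P}(V)$.

By the Bernstein and Hoeffding inequalities, with probability at least $1-\delta/2$, every pair satisfies
$$|(\hat P-\bar P)g_\pm(V)|\le\lambda\operatorname{Var}_{\bar P}(V)+b,\qquad|(\hat P-\bar P)V|\le\lambda,$$
where $b=C\iota/(\lambda N)=C\lambda/H$.

The function $g_+$ is concave, vanishes at $0$, and has slope at least $1$. For every action, therefore,
$$g_+(V(s))\ge r+\gamma g_+(\bar PV)\ge r+\gamma\hat Pg_+(V)-b.$$
The function $g_-$ is convex, vanishes at $0$, and has slope in $[0,1]$. For an optimal action, therefore,
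$$g_-(V(s))\le r+\gamma g_-(\bar PV)\le r+\gamma\hat Pg_-(V)+b.$$

Monotonicity of the Bellman operator places the normalized optimal value of $\hat P$ between $g_-(V)-Hb$ and $g_+(V)+Hb$. It is thus within $C\lambda$ of $V$. Together with the bound on $(\hat P-\bar P)V$, this shows that the two optimal Q functions differ by at most
$$CH\lambda=C\sqrt{H^3\iota/N}\le\varepsilon/2.\qquad∎$$
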